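# A SHORT PROOF OF THE MULTIPLIER RULE FOR CONE CONSTRAINED SHAPE AND TOPOLOGY OPTIMIZATION UNDER A SLATER-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the necessary optimality conditions of Amstutz and Ciligot-Travain for shape and topology optimization with a cone constraint. The hypotheses are theirs: a locally convex constraint space, additive first order expansions of the functionals, and a linearized Slater condition. The Lagrange multiplier is obtained in one step, by separating a convex cone from a point placed directly below the Slater point.

**Key words.** shape derivative, topological derivative, cone constraint, Lagrange multiplier, strict separation

**AMS subject classifications.** 49Q10, 49K27, 90C46

## 1. Introduction.

A domain can be varied by moving its boundary or by creating small holes and islands. The first order effects of these operations are measured by the shape derivative [8] and the topological derivative [13], which can be combined in optimality conditions [14]. Since the domains so obtained do not form a vector space, the usual multiplier rules cannot be applied as they stand to constrained problems. For a cone constraint of any dimension, Amstutz and Ciligot-Travain [1, Theorem 3.2] proved that a Lagrange multiplier exists if the functionals have additive expansions and a linearized Slater condition holds. Their proof, the only one of this theorem that we know of, rests on four auxiliary results: a linearization lemma, a Fritz John rule, the exclusion of abnormal multipliers, and the convexity of a set of derivatives. The middle two follow the classical pattern of convex programming [9, section 8.3], where one finds a hyperplane and then shows by contradiction that it is not vertical. Among other approaches to multipliers, the one through the analytic Hahn–Banach theorem (see [12]) requires the construction of a finite sublinear functional with continuous linear minorants. The elementary penalization proof in [7] is confined to finite dimensional vector spaces.

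We prove the same theorem without passing through a Fritz John rule. The data are gathered in one convex cone $C$ of pairs (objective, constraint), and the Slater condition singles out a point $(\bar a,\bar y)$ of $C$. Optimality keeps a whole neighborhood of $(-1,\bar y)$ out of $C$, so this second point can be strictly separated from $C$. The two points lie on the same vertical line, hence the separating hyperplane is not vertical. Its equation contains all the conclusions of the theorem. The only result quoted in the proof is the separation of a point from a closed convex set.

The ingredients are classical, and our contribution is the shorter proof that they give when combined. Separating a point located below a point of the set is the usual way to find an affine minorant of a lower semicontinuous convex function [3, Proposition 1.10]. In optimization, the closest arguments are those of asymptotic duality [2, 6] and of image space regularity [5], where normal multipliers are tied to the position of a closed cone relative to the objective axis. Working on the vertical line through the Slater point saves the limiting argument that carries the Slater condition over to that axis. Complementarity is built into the cone as in [15], and finitely supported weights are borrowed from semi-infinite programming [4]. The feasibility computation (3.8) is that of [1, Lemma 2.1] with two more parameters, and we carry it out in full.

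Section 2 contains the separation argument. In section 3 we recall the setting of [1] and prove the theorem. Section 4 gives an example concerning the number of holes, which the proof does not rely on.

## 2. An abstract lemma.

### 2.1. Notation and separation theorem.

Throughout, $Y$ is a real Hausdorff locally convex space, with topological dual $Y'$. A *convex cone* is a set that contains $0$ and is stable under addition and under multiplication by nonnegative scalars. A map defined on a convex cone is *linear* if it preserves these operations.

We use the following form of the Hahn–Banach theorem [11, Theorem 3.4(b)]: if $C$ is a nonempty convex subset of a real Hausdorff locally convex space and $q\notin\overline C$, then some continuous linear form $\ell$ satisfies $\ell(q)<\inf_C\ell$. When $C$ is a convex cone, this infimum is finite and invariant under scaling, so it is $0$. Thus

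$$\ell(q)<0\le \ell(c)\qquad\forall c\in C. \tag{2.1}$$

### 2.2. Existence of a multiplier.

LEMMA 2.1. *Let $C\subset\mathbb R\times Y$ be a convex cone and $O\subset Y$ be an open set. If $C$ meets $\mathbb R\times O$ but does not meet $(-\infty,0)\times O$, then there exists $\mu\in Y'$ such that*

$$a+\langle\mu,y\rangle\ge0\qquad\forall(a,y)\in C.$$

*Proof.* Pick $(\bar a,\bar y)\in C$ with $\bar y\in O$, so that $\bar a\ge0$. The point $q=(-1,\bar y)$ lies in the open set $(-\infty,0)\times O$, hence $q\notin\overline C$. With $\ell$ as in (2.1),

$$(\bar a+1)\,\ell(1,0)=\ell(\bar a,\bar y)-\ell(-1,\bar y)>0.$$

We may therefore divide $\ell$ by the positive number $\ell(1,0)$ and take $\mu=\ell(0,\cdot)/\ell(1,0)$. ∎

## 3. Application to domain optimization.

Sections 3.1 and 3.2 only restate the framework of [1].

### 3.1. Problem and perturbations.

Let $\mathscr E$ be a family of open subsets of $\mathbb R^d$ and $K\subset Y$ be a convex cone. We write $K^+=\{\mu\in Y':\langle\mu,k\rangle\ge0\ \forall k\in K\}$. Given $J:\mathscr E\to\mathbb R$ and $G:\mathscr E\to Y$, the problem is to minimize $J(\Omega)$ over the sets $\Omega\in\mathscr E$ such that $G(\Omega)\in-K$.

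Fix $\Omega\in\mathscr E$, a convex cone $\mathcal S\subset W^{1,\infty}(\mathbb R^d,\mathbb R^d)$ of displacement fields, and a set $\mathcal T\subset\mathbb R^d\setminus\partial\Omega$ of centers. For $V\in\mathcal S$, distinct points $z_1,\dots,z_m\in\mathcal T$, and radii $\rho_1,\dots,\rho_m\ge0$, put

$$\Omega(V,z,\rho)=\Bigg((I+V)(\Omega)\setminus\bigcup_{z_i\in\Omega}\overline{\mathbb B(z_i,\rho_i)}\Bigg)\cup\bigcup_{z_i\notin\overline\Omega}\mathbb B(z_i,\rho_i).$$

Here $\mathbb B$ denotes an open ball, so a center with radius zero has no effect. We allow $m=0$, which for $\mathcal T\neq\emptyset$ is the same as taking one center with radius zero. The absence of shape perturbations corresponds to $\mathcal S=\{0\}$. For each $V$ and $z$, the set $\Omega(tV,z,\rho)$ is assumed to belong to $\mathscr E$ when $t\ge0$ and the radii are small enough.

### 3.2. Expansions and optimality.

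Let $f$ be a homeomorphism between two neighborhoods of $0$ in $\mathbb R_+$, with $f(0)=0$. For $F=J$ and $F=G$, and for each $V$ and $z$ as above, we assume that

$$F(\Omega(tV,z,\rho))=F(\Omega)+tF'_S(V)+\sum_{i=1}^m f(\rho_i)F'_T(z_i)+o\big(|(t,f(\rho_1),\dots,f(\rho_m))|\big). \tag{3.1}$$

The shape derivatives $J'_S:\mathcal S\to\mathbb R$ and $G'_S:\mathcal S\to Y$ are linear. Nothing is required of the topological derivatives $J'_T:\mathcal T\to\mathbb R$ and $G'_T:\mathcal T\to Y$.

We record a finite family of weighted centers as an element of the convex cone

$$\mathcal B=\{\beta:\mathcal T\to\mathbb R_+\ :\ \beta\text{ has finite support}\}.$$

If $V\in\mathcal S$ and $\beta\in\mathcal B$ has support $\{z_1,\dots,z_m\}$, the *path associated with* $(V,\beta)$ is defined for small $t\geq0$ by

$$\Omega_t=\Omega(tV,z,\rho(t)),\qquad \rho_i(t)=f^{-1}(t\beta(z_i)).$$

Along this path, (3.1) becomes

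$$F(\Omega_t)=F(\Omega)+t\big(\delta F(V,\beta)+o(1)\big),\qquad \delta F(V,\beta):=F'_S(V)+\sum_{x\in\mathcal T}\beta(x)F'_T(x). \tag{3.2}$$

The maps $\delta J$ and $\delta G$ are linear on $\mathcal S\times\mathcal B$.

These paths form the set denoted by $Per(\Omega)$ in [1]. As in that paper, $\Omega$ is called $Per(\Omega)$-*optimal* if $G(\Omega)\in-K$ and each path admits some $\tau>0$ such that

$$G(\Omega_t)\in-K\ \Rightarrow\ J(\Omega_t)\ge J(\Omega)\qquad\forall t\in[0,\tau]. \tag{3.3}$$

### 3.3. The multiplier rule.

THEOREM 3.1 (Amstutz and Ciligot-Travain [1, Theorem 3.2]). *In the above setting, suppose that $J$ and $G$ satisfy* (3.1), *that $\Omega$ is $Per(\Omega)$-optimal, and that some $(\bar V,\bar\beta)\in\mathcal S\times\mathcal B$ satisfies*

$$G(\Omega)+\delta G(\bar V,\bar\beta)\in\operatorname{Int}(-K). \tag{CQ}$$

*Then there is a multiplier $\mu\in K^+$ for which*

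$$\langle\mu,G(\Omega)\rangle=0, \tag{3.4}$$

$$J'_S(V)+\langle\mu,G'_S(V)\rangle\ge0\qquad\forall V\in\mathcal S, \tag{3.5}$$

$$J'_T(x)+\langle\mu,G'_T(x)\rangle\ge0\qquad\forall x\in\mathcal T. \tag{3.6}$$

*Proof.* Let $O=\operatorname{Int}(-K)$, and let $C$ be the set of all pairs

$$(a,y)=\big(\delta J(V,\beta),\ \delta G(V,\beta)+\lambda G(\Omega)+k\big),\qquad (V,\beta,\lambda,k)\in\mathcal S\times\mathcal B\times\mathbb R_+\times K. \tag{3.7}$$

As a linear image of a convex cone, $C$ is a convex cone. It meets $\mathbb R\times O$ by (CQ).

Consider a pair (3.7) with $y\in O$, and the path associated with $(V,\beta)$. By (3.2),

$$G(\Omega_t)=(1-\lambda t)\,G(\Omega)+t(-k)+t\big(y+o(1)\big). \tag{3.8}$$

For small $t>0$, each of the three terms lies in $-K$, and so does their sum. Then (3.3) and (3.2) give $0\le J(\Omega_t)-J(\Omega)=t(a+o(1))$, whence $a\ge0$.

Lemma 2.1 thus provides $\mu\in Y'$ such that $a+\langle\mu,y\rangle\ge0$ for every pair (3.7). Set three of the four variables equal to zero. Keeping $V$ gives (3.5). Keeping $\beta=\mathbf 1_{\{x\}}$ gives (3.6). Keeping $k$ gives $\mu\in K^+$. Keeping $\lambda=1$ gives $\langle\mu,G(\Omega)\rangle\ge0$, and (3.4) follows because $\mu\in K^+$ and $G(\Omega)\in-K$. ∎

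*Remark* 1. Of the steps in [1], only the linearization and one use of the Hahn–Banach theorem remain. In that paper the origin is separated from an open set built with $\operatorname{Int}(K)$. One must then pass to the limit using $\overline{\operatorname{Int}(K)}=K$, find the sign of the objective multiplier, and rule out its vanishing by showing that nonzero elements of $K^+$ are negative on $\operatorname{Int}(-K)$. The subtraction in Lemma 2.1 replaces these three arguments, and $\operatorname{Int}(-K)$ serves only as an open subset of $-K$. The convexity lemma [1, Lemma 3.1], which merges two lists of centers, is not needed because weights are added as functions. The closedness of $K$, assumed in [1], is not used.

*Remark* 2. If $\dim Y=n<\infty$, it is enough to assume (3.1) and (3.3) for perturbations with at most $n+1$ centers. Indeed, Carathéodory's theorem [10, Corollary 17.1.2] states that a nonnegative combination of vectors of $\mathbb R^{n+1}$ is a nonnegative combination of at most $n+1$ of them. Applied to the vectors $(J'_T(x),G'_T(x))$, it shows that every pair (3.7) can be written with $\beta$ supported on at most $n+1$ points. The proof is otherwise unchanged.

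## 4. An example.

We show that for $n=1$ the number $n+1$ in Remark 2 cannot be lowered. Let $\Omega$ be the unit disc of $\mathbb R^2$ and $\mathscr E$ be the family of its open subsets. Take $\mathcal S=\{0\}$, $\mathcal T=\Omega$, $Y=\mathbb R$, $K=\mathbb R_+$, and

$$J(\omega)=\int_{\Omega\setminus\omega}\big(1-8x_1(1+x_1)\big)\,dx,\qquad G(\omega)=\int_{\Omega\setminus\omega}x_1\,dx.$$

Since the integrands are continuous, (3.1) holds with

$$f(\rho)=\pi\rho^2,\qquad J'_T(x)=1-8x_1(1+x_1),\qquad G'_T(x)=x_1.$$

We have $J(\Omega)=G(\Omega)=0$, and (CQ) is satisfied by a single hole centered at $(-1/2,0)$.

A small hole of center $x$ and radius $\rho>0$ gives $G$ the value $\pi\rho^2x_1$, so it is feasible only if $-1<x_1\le0$. In that case $J'_T(x)\ge1$, and $J$ increases for small $\rho$. Hence (3.3) holds for every path with at most one center. However, (3.6) requires $\mu\ge10$ at $x=(1/2,0)$ and $\mu\le6$ at $x=(-1/2,0)$. Optimality with respect to single holes therefore does not guarantee a multiplier.
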